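# Consistent Estimation of Partition Markov Models over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model groups the states of an order $M$ Markov chain into parts with a common transition law. For a fixed chain, the Bayesian Information Criterion (BIC) is known to retrieve the minimal partition eventually almost surely. We study how large the sample has to be. For irreducible stationary chains whose parts have probability at least $w$, and under conditions on the penalty and on $n$, we bound the probability that a penalized likelihood errs at any time after $n$. The constants depend neither on $M$ nor on the alphabet size $m$. We then let $m$ grow, with $M$ and $w$ fixed, transition probabilities of order $1/m$, and parts separated by at least a power of $1/m$. In this regime we find the local minimax sample size for exact recovery, including its leading constant, and show that the penalty $m^M\sqrt{\ln n}$ per part attains it. For $M=1$ we also find the sample size needed by the BIC, which can be larger. For $M\ge2$ the BIC needs a sample exponential in $m^{M-1}$, although a polynomial one is enough.

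**Keywords:** Bayesian Information Criterion; exact recovery; large alphabets; model selection; Partition Markov Models

## 1. Introduction

Markov chains of order $M$ on an alphabet of $m$ symbols have $m^M(m-1)$ parameters, and much work has gone into describing them more economically. Context trees are one such description, and they can be selected consistently by the Bayesian Information Criterion (BIC) [1,2]. Partition Markov Models [3], also called sparse Markov chains [4], go further and allow any set of states to share a transition law. The main theorem of García and González-López ([3], Theorem 3) states that the partition maximizing the BIC is the minimal one, eventually almost surely. Other penalties, down to the order $\ln\ln n$, are treated in [5], and a consistent procedure based on convex clustering is given in [6]. These results concern one fixed chain. They do not tell how the required sample size depends on the alphabet, although texts and web navigation, which motivate the model, have large alphabets.

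Large state spaces have been studied for chains of order one with a known number of parts. Zhang and Wang [7] bound the misclassification rate of a spectral method. Sanders, Proutière and Yun [8] show that $m\ln m$ is the right order of the sample size for exact recovery in block Markov chains. There, the transition laws are also constant on the parts, so only finitely many real parameters are unknown. For independent data, sharp constants are given by the Chernoff information: see Abbe and Sandon [9] for random graphs and Dreveton et al. [10] for mixtures. The procedures analyzed in [10] require this information to be much larger than the dimension. In our problem each unknown law has dimension $m-1$, while the information per state at the threshold is only of order $\ln m$.

In this paper we replace the theorem of [3] by a finite sample bound which holds for all alphabets and orders, and which contains that theorem. The estimator is still the maximizer of a penalized likelihood over all partitions. The number of parts and their laws are unknown, and the laws need no block structure. For regular sequences of chains (Definition 4), the bound gives a sample size that no estimator can improve, to first order and in a local minimax sense. It also allows us to decide when the BIC reaches this size. The comparison with a classifier that knows the transition laws, used in one step of the proof, follows an idea of [10,11].

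The article is arranged as follows. Section 2 presents the model, the criteria and the quantities that measure the difficulty of the problem. Section 3 contains the finite sample bound, the optimal sample size and the results on the BIC. Section 4 works out an explicit family, and Section 5 discusses the scope of the results. Appendixes A and B contain the proofs.

## 2. Preliminaries

Let $(X_t)$ be a stationary Markov chain of order $M\ge1$ on an alphabet $A$ with $|A|=m\geq 2$, and with transition probabilities $P(a|s)$. Write $S_t=X_{t-M+1}^t$, let $\pi$ be the law of $S_t$, and let $\mathcal S=\{s\in A^M:\pi(s)>0\}$ be the state space. We always assume that the transition matrix $Q$ of $(S_t)$ is irreducible on $\mathcal S$.

**Definition 1** ([3]). *The minimal partition $\mathcal L^*=\{L_1,\dots,L_K\}$ of $\mathcal S$ puts $s$ and $r$ in the same part exactly when $P(\cdot|s)=P(\cdot|r)$. We write $p_i$ for the transition law of $L_i$, and $w_i=\pi(L_i)$.*

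The sample is $x_{1-M}^n$, so that $n$ counts transitions. For $B\subseteq\mathcal S$, let
$$N_n(B,a)=|\{1\le t\le n:S_{t-1}\in B,\ X_t=a\}|,\qquad N_n(B)=\sum_aN_n(B,a).$$
For a nonnegative vector $y$ on $A$ with sum $|y|$, put $F(y)=\sum_ay(a)\ln(y(a)/|y|)$, with $F(0)=0$. The maximum log-likelihood of a partition $\mathcal L$ is $\ln \mathrm{ML}(\mathcal L)=\sum_{L\in\mathcal L}F(N_n(L,\cdot))$.

**Definition 2.** *A penalty is a nondecreasing sequence $v=(v_n)$. It recovers $\mathcal L^*$ at time $n$ if $\mathcal L^*$ is the unique maximizer of*
$$\ln \mathrm{ML}(\mathcal L)-v_n|\mathcal L|$$
*over all partitions of $\mathcal S$. The recovery time $T_v$ is the least $n_0$ such that this happens at every $n\ge n_0$.*

The BIC corresponds to $v_n=\frac{m-1}2\ln n$, and Theorem 3 of [3] says that its recovery time is almost surely finite.

Let $D(p\|q)$ be the relative entropy and $d(p,q)^2=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. Recall that $d^2\le D$. Two quantities govern recovery. The first measures how hard it is to place one state, and is the Chernoff–Hellinger divergence of [9]. The second is the smallest loss of likelihood, per part removed, caused by joining parts.

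**Definition 3.** *Let $K\ge2$.*

*(i) Put $\psi_{ij}(t)=1-\sum_ap_i(a)^{1-t}p_j(a)^t$, $\ h_{ij}=\sup_{0<t<1}\psi_{ij}(t)$ and $h=\min_{i\ne j}h_{ij}$.*

*(ii) For $I\subseteq\{1,\dots,K\}$ put $p_I=\sum_{i\in I}w_ip_i/\sum_{i\in I}w_i$. With $\mathcal I$ running over the partitions of $\{1,\dots,K\}$, put*
$$\mathrm{cost}(\mathcal I)=\sum_{I\in\mathcal I}\sum_{i\in I}w_iD(p_i\|p_I),\qquad J=\min_{|\mathcal I|<K}\frac{\mathrm{cost}(\mathcal I)}{K-|\mathcal I|}.$$

**Remark 1.** If all $w_i\ge w$, then $K\le1/w$ and
$$\tfrac12d(p_i,p_j)^2\le h_{ij}\le d(p_i,p_j)^2,\qquad \tfrac12w^2h\le J\le2h. \tag{1}$$
The first pair holds because $\psi_{ij}$ is concave and nonnegative, with $\psi_{ij}(1/2)=d(p_i,p_j)^2/2$. A group containing $i\ne j$ costs at least $w\,d(p_i,p_j)^2/2$, which gives the lower bound on $J$. For the upper bound, join a pair attaining $h$. The law $p_I$ minimizes $\sum_{i\in I}w_iD(p_i\|q)$ over $q$, and the chi-square bound gives $D(p_i\|q)\le d(p_i,p_j)^2$ for $q=(p_i+p_j)/2$.

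Dependence enters through two numbers. Let $\tau$ be the least number such that, for each $f:\mathcal S\to[0,1]$, the Poisson equation $G-QG=f-\pi(f)$ has a solution with $0\le G\le\tau$. It is finite by irreducibility, and
$$\tau\le\sum_{k\ge0}\max_{r,s}\|Q^k(r,\cdot)-Q^k(s,\cdot)\|_{TV}.$$
Put
$$\rho=(1+\tau)\max_{s,a}P(a|s).$$
Thus $\rho$ is small when the transition probabilities are $O(1/m)$ and the mixing time is $o(m)$.

## 3. Consistent Estimation through Penalized Likelihood

### 3.1. A Finite Sample Bound

The next theorem allows zero transition probabilities, periodic chains and any stationary law.

**Theorem 1.** *For $w,\varepsilon\in(0,1)$ there is a constant $C$, depending only on $w$ and $\varepsilon$, with the following property. Let $(X_t)$ be an irreducible stationary chain of order $M$ on $m$ symbols, with $K\ge2$ and all $w_i\ge w$. Put $\gamma(s)=\pi(s)h/(1+\rho)$. Suppose that $n_0\ge3$ and the penalty $v$ satisfy*

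*(i) $n_0\gamma(s)\ge\varepsilon\ln n_0$ for all $s\in\mathcal S$;*

*(ii) $C(m^M+\ln\ln n)\le v_n\le(1-\varepsilon)nJ$ for all $n\ge n_0$.*

*Then*
$$\mathrm{Prob}(T_v>n_0)\le C\Big(\sum_{s\in\mathcal S}e^{-(1-\varepsilon)n_0\gamma(s)}+\frac m{n_0h}+\frac\tau{n_0}\Big)+e^{-v_{n_0}/C}. \tag{2}$$
*If $K=1$, the first inequality in (ii) alone gives $\mathrm{Prob}(T_v>n_0)\le e^{-v_{n_0}/C}$.*

**Proof.** See Appendix A.1. □

Fixing the chain and letting $n_0\to\infty$ gives back the known consistency statement, and in particular Theorem 3 of [3].

**Corollary 1.** *For a fixed irreducible stationary chain, $T_v<\infty$ almost surely for every penalty with $v_n/\ln\ln n\to\infty$ and $v_n/n\to0$.*

### 3.2. The Optimal Sample Size

We now let the alphabet grow. An estimator may guess the partition of one given chain without any data, so optimality has to refer to a neighborhood of the chain.

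**Definition 4.** *Fix $M\geq1$ and $\kappa>1$. A sequence of chains of order $M$, with $m\to\infty$ and $K\ge2$, is regular if*

*(a) $1/(\kappa m)\le P(a|s)\le\kappa/m$ for all $s\in A^M$ and $a\in A$;*

*(b) $w_i\ge1/\kappa$ for all $i$, and $h\ge m^{-\kappa}$.*

*A neighbor of a chain is a stationary chain obtained as follows. Choose $A_0\subset A$ with $|A_0|\le m/\ln m$, and give to each state whose first (oldest) symbol is in $A_0$ any one of the laws $p_1,\dots,p_K$.*

**Definition 5.** *Let $n$ depend on $m$.*

*(i) A penalty succeeds from $n$ if $\mathrm{Prob}(T_v\le n)\to1$, uniformly over the neighbors.*

*(ii) An estimator fails at $n$ if the minimum, over the neighbors, of its probability of returning the minimal partition from $n$ transitions tends to $0$.*

Each chain is its own neighbor. Define $n^*$ by
$$\sum_{s\in\mathcal S}e^{-n^*\pi(s)h}=1. \tag{3}$$
Thus $n^*$ is the coupon collector's time for $\pi$, divided by $h$. If $\pi$ is uniform, $n^*=Mm^M\ln m/h$.

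**Theorem 2.** *Consider a regular sequence of chains and let $\varepsilon\in(0,1)$.*

*(i) The penalty $v_n=m^M\sqrt{\ln n}$ succeeds from $(1+\varepsilon)n^*$.*

*(ii) Every estimator fails at any $n\le(1-\varepsilon)n^*$, even if it is given $K$ and $p_1,\dots,p_K$.*

**Proof.** See Appendix A.2. □

Hence not knowing the number of parts and the $K(m-1)$ parameters costs nothing to first order. The penalty in (i) involves no unknown quantity.

### 3.3. The Sample Size Required by the BIC

For $M=1$, let $n^\circ$ be the larger solution of $nJ=\frac{m-1}2\ln n$. By (1), it exists for large $m$.

**Theorem 3.** *Consider a regular sequence of chains and let $\varepsilon\in(0,1)$.*

*(i) If $M=1$, the BIC succeeds from $(1+\varepsilon)\max\{n^*,n^\circ\}$ and fails at any $n\le(1-\varepsilon)\max\{n^*,n^\circ\}$.*

*(ii) If $M\ge2$, there are $c,C>0$, depending only on $M$ and $\kappa$, such that the BIC succeeds from $\exp(Cm^{M-1})$ and fails at any $n\le\exp(c\,m^{M-1})$.*

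**Proof.** See Appendix A.3. □

**Remark 2.** The two losses have opposite causes, which correspond to the two inequalities in Theorem 1(ii). For $M=1$ and $n^*<n<n^\circ$, the BIC is too heavy and prefers to join different parts. For $M\ge2$ it is too light and prefers to split a part, because a split chosen from the data gains order $m^M$ in log-likelihood.

## 4. An Explicit Family of Chains

Let $M=1$, fix $K\ge2$ and $\alpha>0$, and let $m$ be a multiple of $K$. Take two unrelated partitions $\{L_i\}$ and $\{A_i\}$ of $A$ into $K$ sets of equal size. With $\delta=m^{-\alpha}$, give to the states of $L_i$ the law
$$p_i(a)=\frac{1-\delta+\delta K\,\mathbf 1\{a\in A_i\}}m .$$
One may think of a web site where the pages of $L_i$ slightly favor the destinations in $A_i$. The sequence is regular, and $\pi$ is uniform because the matrix is doubly stochastic.

By symmetry, $\psi_{ij}$ is largest at $t=1/2$. Therefore
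$$h=\frac{(\sqrt{1-\delta+\delta K}-\sqrt{1-\delta})^2}K\sim\frac{K\delta^2}4 .$$
A second order expansion shows that joining $k$ parts costs $(1+o(1))(k-1)\delta^2/2$, so $J\sim\delta^2/2$. It follows that
$$n^*\sim\frac4K\,m^{1+2\alpha}\ln m,\qquad n^\circ\sim(1+2\alpha)\,m^{1+2\alpha}\ln m .$$
In this family the BIC is optimal to first order if and only if $K(1+2\alpha)\le4$. Table 1 gives some values of its loss.

**Table 1.** Limit of the ratio between the sample size needed by the BIC and $n^*$.

| | $K=2$ | $K=4$ | $K=10$ |
|---|---|---|---|
| $\alpha=1/4$ | 1 | 1.5 | 3.75 |
| $\alpha=1/2$ | 1 | 2 | 5 |
| $\alpha=1$ | 1.5 | 3 | 7.5 |

## 5. Conclusions

Theorem 1 turns the almost sure consistency of penalized likelihood into a bound on the recovery time, with constants free of the alphabet and of the order. For regular sequences, the bound yields the local minimax sample size $n^*$, and a universal penalty attains it (Theorem 2). In the same regime, the BIC attains $n^*$ only when $M=1$ and $n^\circ\le(1+o(1))n^*$ (Theorem 3).

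Two limits should be kept in mind. The constants depend on the probability of the smallest part, so the asymptotic results concern a bounded number of parts. Also, like Theorem 3 of [3], the results describe the global maximizer. We make no claim about the cost of computing it.

## Appendix A. Proofs

We write $\langle x,y\rangle=\sum_ax(a)y(a)$, omitting the terms with $x(a)=0$.

The *output* of a nonempty set $B\subseteq L_i$ is the sequence of symbols that follow the successive visits to $B$. It is i.i.d. with law $p_i$, and disjoint sets, each contained in a part, have independent outputs. Indeed, the chain can be generated from such independent sequences by reading the next unused symbol at each visit (see [12]).

We abbreviate $N_i=N_n(L_i,\cdot)$, $n_i=N_n(L_i)$ and $\hat p_i=N_i/n_i$. For $B\subseteq L_i$, put
$$\theta(B)=\frac{N_n(B)}{n_i},\qquad \chi(B)=\sum_{a:N_i(a)>0}\frac{(N_n(B,a)-\theta(B)N_i(a))^2}{N_i(a)} .$$
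Given $\beta\in(0,1/4]$, define on the supports of $p_i$ and $\hat p_i$, respectively,
$$g_{ij}=\ln\max\{p_j/p_i,\beta\},\qquad \hat g_{ij}=\ln\max\{\hat p_j/\hat p_i,\beta\}.$$

### Appendix A.1. Proof of Theorem 1

Replacing $\varepsilon$ by $\varepsilon/6$, it suffices to take $\varepsilon<1/6$ and to prove (2) with $1-6\varepsilon$ in the exponent.

Let $\beta=(\varepsilon/8)^{1/\varepsilon}$ and let $C_1$ be the constant of Proposition A6. Fix an integer $u>16(1+C_1)/\varepsilon^2$, and take $\theta_u,C_u$ from Proposition A4. We then choose a small $\eta\in(0,\varepsilon/4)$, and last a large $C_0$, which serves as the constant in (ii). All constants in this proof depend only on $w$ and $\varepsilon$. Put $R_n=20v_n/C_0$. For $K\ge2$ and $n\ge n_0$, (ii) and (1) give
$$R_n\le20nJ/C_0\le40nh/C_0,\qquad |\mathcal S|\le n. \tag{A1}$$

**Step 1: a good event.** Let
$$z(a)=\max_i\big|\sqrt{\hat p_i(a)}-\sqrt{p_i(a)}\big|,\qquad \Gamma_{ij}=\big\langle\hat p_i,\,e^{u(\hat g_{ij}-g_{ij})}-1\big\rangle .$$
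We show that, outside an event whose probability obeys the claimed bound, the following hold for all $n\ge n_0$, $i\ne j$, $s\in L_i$ and nonempty $B\subseteq L_i$:

- (E1) $N_n(B)\,D\big(N_n(B,\cdot)/N_n(B)\,\big\|\,p_i\big)\le R_n$;
- (E2) $|n_i-nw_i|\le\eta nw_i$;
- (E3) $\sum_a(1+\sqrt n\,z(a))^{2u+2}\le\eta nh$;
- (E4) $\langle N_n(s,\cdot),g_{ij}\rangle\le-\varepsilon h_{ij}N_n(s)-\varepsilon^2\ln n$;
- (E5) $u\langle N_n(s,\cdot),\hat g_{ij}-g_{ij}\rangle\le N_n(s)\Gamma_{ij}+16\ln n$;
- (E6) $u\chi(B)\le C_um\,\theta(B)+16|B|\ln n$ whenever $\theta(B)\le\theta_u$.

*(E1).* Let $y_r=2m^M+v_{n_0}/C_0+2\ln(r+1)$ for $r\geq 0$. Let $D_k$ be the relative entropy, with respect to $p_i$, of the empirical law of the first $k$ output symbols of $B$. By Proposition A1, $kD_k\ge4y_r$ for some $k\in[2^r,2^{r+1})$ with probability at most $2^{m-1}e^{-y_r}$. The sum over $r$ and over the at most $2^{m^M}$ sets $B$ is at most $e^{-v_{n_0}/C_0}$. If $2^r\le n$, then $r+1\le3\ln n$, and (ii) gives $4y_r\le R_n$.

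*(E2).* Solve $G-QG=\mathbf 1_{L_i}-w_i$ with $0\le G\le\tau$. Then
$$n_i-nw_i=G(S_0)-G(S_n)+\sum_{t=1}^n\big(G(S_t)-QG(S_{t-1})\big).$$
The martingale increments have variance $\pi\big((G-QG)(G+QG)\big)\le2\tau$. By the Hájek–Rényi inequality for martingales, (E2) fails with probability at most $C\tau/n_0$. The boundary term is harmless, since this bound is trivial if $\tau>\eta wn_0/2$.

*(E3).* On (E2), for $2^rn_0\le n<2^{r+1}n_0$, we have $n_i\ge w2^{r-1}n_0$. Apply Proposition A1 to the indicators of $a$ in the output of each $L_i$, and use $d^2\le D$. This bounds $\sqrt n\,z(a)$, for all these $n$, by a variable $Z_r(a)$ with
$$\mathrm{Prob}(Z_r(a)^2\ge y)\le2Ke^{-wy/8}.$$
So $E(1+Z_r(a))^{2u+2}\le C$. By Markov's inequality and a sum over $r$, (E2) holds and (E3) fails with probability at most $Cm/(n_0h)$.

*(E4).* Since $\psi_{ij}$ is concave and nonnegative, some $t\in[\varepsilon,1)$ has $\psi_{ij}(t)\ge(1-2\varepsilon)h_{ij}$. Where $p_j<\beta p_i$, we have $p_i\le4(\sqrt{p_i}-\sqrt{p_j})^2$. By (1),
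$$\langle p_i,e^{tg_{ij}}\rangle\le1-\psi_{ij}(t)+8\beta^\varepsilon h_{ij}\le1-(1-3\varepsilon)h_{ij}.$$
Thus $f=\exp\{t(g_{ij}+\varepsilon h_{ij})\}$ satisfies $\langle p_i,f\rangle\le1-(1-5\varepsilon)h$.

By (i), $n\gamma(s)\ge\varepsilon\ln n$ for all $n\ge n_0$. So a failure of (E4) at time $n$ implies
$$\langle N_n(s,\cdot),\ln f\rangle+(1-5\varepsilon)n\gamma(s)\ge(1-6\varepsilon)n_0\gamma(s).$$
By Proposition A2, this happens for some $n$ with probability at most $(5\varepsilon)^{-1}e^{-(1-6\varepsilon)n_0\gamma(s)}$. Sum over $s$ and $j$.

*(E5) and (E6).* We work on (E2), so that all $n_i>0$. For fixed count vectors $N_i,N_j$, let $Y(a)\sim\mathrm{Bin}(N_i(a),\theta)$ be independent. Both variables
$$\exp\{u\langle Y,\hat g_{ij}-g_{ij}\rangle-\theta n_i\Gamma_{ij}\},\qquad \mathbf 1\{\theta\le\theta_u\}\exp\Big\{u\sum_{a:N_i(a)>0}\frac{(Y(a)-\theta N_i(a))^2}{N_i(a)}-C_um\theta\Big\}$$
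have expectation at most $1$. For the first, use $1+\theta(e^y-1)\le\exp\{\theta(e^y-1)\}$. For the second, use Proposition A4.

By Proposition A3, at a given $n$, each instance of (E5) fails with probability at most $(n+1)^{-4}$, and each instance of (E6) with probability at most $(n+1)^{4-8|B|}$. By (A1), there are at most $n^k$ sets of size $k$. Summing over everything gives at most $C/n_0\le Cm/(n_0h)$.

From now on we fix $n\ge n_0$ and assume (E1)–(E6). By (E3) and (1),
$$m\le\eta nh,\qquad\sum_az(a)^2\le\eta h,\qquad d(\hat p_i,\hat p_j)^2\le12h_{ij}. \tag{A2}$$

**Step 2: $\Gamma_{ij}\le C_2\sqrt\eta\,h_{ij}$, with $C_2$ depending only on $u$ and $\beta$.** All constants in this step depend only on $u$ and $\beta$.

Let $q=\max\{p_j,\beta p_i\}$ and $\hat q=\max\{\hat p_j,\beta\hat p_i\}$, so that $|\sqrt{\hat q}-\sqrt q|\le z$. Put $y=e^{(\hat g_{ij}-g_{ij})/2}-1$ where $\hat p_i>0$, and $y=0$ elsewhere. Where $\hat p_i>0$,
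$$\sqrt{\hat p_i}\,y=\sqrt{p_i/q}\,\big(\sqrt{\hat q}-\sqrt q\big)-\big(\sqrt{\hat p_i}-\sqrt{p_i}\big). \tag{A3}$$
Hence $\sqrt{\hat p_i}\,|y|\le2z/\sqrt\beta$. A positive $\hat p_i(a)$ is at least $1/n$, so also $|y|\le2\sqrt n\,z/\sqrt\beta$. Since $(1+y)^{2u}-1\le2uy+Cy^2(1+|y|)^{2u}$, (E3) gives
$$\Gamma_{ij}\le2u\langle\hat p_i,y\rangle+C\eta h .$$

Put $b=|\sqrt{p_i}-\sqrt{p_j}|+z$. We claim that, at each symbol,
$$\Big|\hat p_iy-\tfrac12\big[(\hat p_j-p_j)-(\hat p_i-p_i)\big]\Big|\le Czb. \tag{A4}$$
The square roots of $p_i,p_j,\hat p_i,\hat p_j$ are all within $b$ of $\sqrt{p_i}$. There are two cases.

- If $\sqrt{p_i}\le8b$, each of $\hat p_iy$, $\hat p_j-p_j$ and $\hat p_i-p_i$ is $O(zb)$.
- If $\sqrt{p_i}>8b$, then $q=p_j$ and $\hat q=\hat p_j$. By (A3), both terms in (A4) equal $\sqrt{p_i}\,[(\sqrt{\hat p_j}-\sqrt{p_j})-(\sqrt{\hat p_i}-\sqrt{p_i})]+O(zb)$.

The bracket in (A4) sums to zero over $A$. By Cauchy–Schwarz and (A2), $\langle\hat p_i,y\rangle\le C\sqrt\eta\,h_{ij}$, which proves the step.

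**Step 3: partitions with a wrong number of parts.** Let $\mathcal L=\{L'_1,\dots,L'_{K'}\}$ and $\Delta=\ln\mathrm{ML}(\mathcal L)-\ln\mathrm{ML}(\mathcal L^*)$. Put $B_{ik}=L_i\cap L'_k$, $N_{ik}=N_n(B_{ik},\cdot)$ and $n_{ik}=|N_{ik}|$. Let $q_k$ be the empirical transition law of $L'_k$, chosen arbitrarily if $L'_k$ is not visited.

For $\sigma\in(0,1)$, define
$$H_\sigma(p,q)=\frac{1-\sum_ap(a)^\sigma q(a)^{1-\sigma}}{1-\sigma}\geq0,$$
so that $H_{1/2}=d^2$. Jensen's inequality gives, for every law $r$,
$$\sigma D(r\|p)+(1-\sigma)D(r\|q)\ge(1-\sigma)H_\sigma(p,q).$$
Also $\ln\mathrm{ML}(\mathcal L^*)\ge\sum_i\langle N_i,\ln p_i\rangle$. With $r_{ik}=N_{ik}/n_{ik}$, (E1) therefore yields
$$\Delta\le\sum_{i,k}n_{ik}\big[D(r_{ik}\|p_i)-D(r_{ik}\|q_k)\big]\le\frac{KK'R_n}{1-\sigma}-\sum_{i,k}n_{ik}H_\sigma(p_i,q_k). \tag{A5}$$

If $K'>K$, take $\sigma=1/2$. Since $K'\le(K+1)(K'-K)$, we get $\Delta<(K'-K)v_n$ for large $C_0$. This uses only (E1), so it also settles the case $K=1$.

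If $K'<K$, choose $\sigma$ with $\sigma w^{(1-\sigma)/\sigma}\ge1-\varepsilon/4$. Group the indices $i$ according to a value of $k$ that minimizes $H_\sigma(p_i,q_k)$. There are at most $K'$ groups. By (E2) and Proposition A5, the last sum in (A5) is at least $(1-\varepsilon/2)nJ(K-K')$. By (ii) and (A1), for large $C_0$,
$$\Delta+(K-K')v_n\le\frac{K^2R_n}{1-\sigma}-\frac\varepsilon2nJ<0 .$$

**Step 4: partitions with $K$ parts.** Suppose that $K'=K$, $\mathcal L\ne\mathcal L^*$ and $\Delta\ge0$. By (A5), $n_{ik}\,d(p_i,q_k)^2\le2K^2R_n$ for all $i,k$.

For each $i$, choose $k(i)$ with $n_{ik(i)}\ge n_i/K\ge w^2n/2$. By (A1), $d(p_i,q_{k(i)})\le\sqrt h/4$ for large $C_0$. Since $d(p_i,p_j)\ge\sqrt h$ for $i\neq j$, the map $i\mapsto k(i)$ is injective. Relabel so that $k(i)=i$.

For $i\ne j$ we then have $d(p_i,q_j)\ge3\sqrt h/4$, and so $n_{ij}\le160K^2n/C_0$. For large $C_0$, this implies
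$$n_{ij}\le\eta n,\qquad\theta(B_{ij})\le\theta_u,\qquad n_{ii}\ge wn/4 .$$
Proposition A6 and (A2) give
$$\Delta\le\sum_{i\ne j}\Big\{\langle N_{ij},\hat g_{ij}\rangle+12C_1\eta\,n_{ij}h_{ij}+C_1\chi(B_{ij})\Big\}.$$
Sum (E4) and (E5) over $s\in B_{ij}$, and use Step 2. Use also (E6), in which $m\theta(B_{ij})\le2\eta h\,n_{ij}/w$ by (A2). We obtain
$$\Delta\le-\sum_{i\ne j}\Big\{\Big(\varepsilon-C_2\sqrt\eta-12C_1\eta-\frac{2C_1C_u\eta}w\Big)n_{ij}h_{ij}+\Big(\varepsilon^2-\frac{16(1+C_1)}u\Big)|B_{ij}|\ln n\Big\}.$$
The second coefficient is positive by the choice of $u$. We choose $\eta$ so that the first is positive too. Some $B_{ij}$ with $i\neq j$ is nonempty, so $\Delta<0$, a contradiction. Hence $\mathcal L^*$ is the unique maximizer at every $n\ge n_0$. □

### Appendix A.2. Proof of Theorem 2

Here $c,C>0$ denote constants that do not depend on $m$.

**Neighbors.** Condition (a) of Definition 4 holds for every neighbor. It gives $\kappa^{-M}\le m^MQ^M(r,s)\le\kappa^M$. By Doeblin's argument, $\tau\le M\kappa^M$, $\rho=O(1/m)$, and
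$$\kappa^{-M}\le m^M\pi(s)\le\kappa^M,\qquad|Q^k(r,s)-\pi(s)|\le Ce^{-ck}m^{-M}\quad(k\ge M). \tag{A6}$$
For the last bound, write $Q^k=Q^{k-M}Q^M$. From (3), (A6) and $h\ge m^{-\kappa}$,
$$c\ln m\le n^*\pi(s)h\le C\ln m,\qquad\ln n^*\le C\ln m. \tag{A7}$$

Let $Q',\pi'$ belong to a neighbor, and let $r$ be a state with no symbol in $A_0$. Consider the paths of $k>M$ steps from $r$ to $s$. Those whose first $k-M$ new symbols avoid $A_0$ have the same probability under both chains. The others have total probability at most $k\kappa^{M+1}m^{-M}/\ln m$ under either chain. With (A6),
$$m^M|\pi'(s)-\pi(s)|\le C(k/\ln m+e^{-ck}).$$
So $\pi'(s)/\pi(s)\to1$, uniformly in $s$ and in the neighbor.

The reassigned states have $\pi$-probability at most $\kappa/\ln m$, so every part keeps some of its states. For large $m$, all neighbors thus have the same $K$ and $h$, and weights at least $1/(2\kappa)$. Their merging cost is $(1+o(1))J$, because the cost of a group $I$ is $\min_q\sum_{i\in I}w_iD(p_i\|q)$.

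**Proof of (i).** Let $n_0\ge\lfloor(1+\varepsilon)n^*\rfloor$. Apply Theorem 1 to a neighbor, with $w=1/(2\kappa)$ and a sufficiently small fixed $\varepsilon'$ in place of $\varepsilon$. Its condition (i) holds by (A7), since $n/\ln n$ is increasing. By (3) and (A7), the sum in (2) is at most
$$\sum_se^{-(1+\varepsilon/2)n^*\pi(s)h}\le m^{-c\varepsilon/2}.$$
Also $m/(n_0h)=O(1/\ln m)$ and $\tau/n_0\to0$. We conclude:

(∗) A penalty succeeds from such an $n_0$ if, for large $m$, it satisfies condition (ii) of Theorem 1, with $w$ and $\varepsilon'$, for all neighbors.

For $v_n=m^M\sqrt{\ln n}$, the lower inequality in that condition is clear. For the upper one, $v_n/n$ decreases, and $v_{n^*}=O(m^M\sqrt{\ln m})$ while $n^*J\ge c\,m^M\ln m$.

**Proof of (ii).** An estimator may discard data, so let $n=\lfloor(1-\varepsilon)n^*\rfloor$. Put $\lambda=n/m^M\ge c\ln m$.

By (3) and (A7), $\sum_se^{-(1-\varepsilon/2)n^*\pi(s)h}\ge m^{c\varepsilon/2}$. Let $A_0$ consist of the $\lfloor m/\ln m\rfloor$ first symbols that contribute most to this sum, and let $V=A_0\times A^{M-1}$. Then $\pi(V)\to0$ and
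$$\sum_{s\in V}e^{-(1-\varepsilon/2)n^*\pi(s)h}\to\infty. \tag{A8}$$

Take $i,j$ with $h_{ij}=h$. Give each $s\in V$ the law $p_{\xi_s}$, where the $\xi_s$ are independent and uniform on $\{i,j\}$. Distinct vectors $\xi$ give neighbors with distinct minimal partitions. It suffices to show that every estimator of $\xi$ is correct with probability $o(1)$. By (A6), we may assume that $S_0$ is uniform, at the cost of a factor $\kappa^M$.

*An independent experiment.* Fix a small $\eta>0$, then a large integer $\ell>M$. Cut the times $0,\dots,n-1$ into $\lceil n/\ell\rceil$ blocks of length $\ell$, completing the last one. Given $\xi$, provide independently:

- for each block and each $s\in V$, a Poisson number, with mean $(1+\eta)\ell\pi(s)$, of symbols with law $p_{\xi_s}$;
- for each $s\in V$, a reserve of $k=\lceil\eta\lambda\rceil$ symbols with law $p_{\xi_s}$.

We show that the chain can be simulated from these data without knowing $\xi$, except with probability $o(1)$.

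Call a visit to $V$ *primary* if it is the first one in its block and is not among the first $M$ times of the block. Given the state $r$ at the start of the block, the law of the path up to the first visit to $V$ does not depend on $\xi$. By (A6), for large $\ell$, the probability of a primary visit at $s$ is at most
$$\sum_{t=M}^{\ell-1}Q^t(r,s)\le(1+\eta/2)\ell\pi(s).$$
Let $E_s$ be the event that exactly one symbol was provided for the block, and that it belongs to $s$. These events are disjoint. For large $m$,
$$\mathrm{Prob}(E_s)=(1+\eta)\ell\pi(s)e^{-(1+\eta)\ell\pi(V)}\ge(1+\eta/2)\ell\pi(s).$$

Thinning the events $E_s$, we can therefore decide whether there is a primary visit, and at which state, with the correct conditional law and in such a way that $s$ is chosen only on $E_s$. Given this decision, draw the path up to the first visit to $V$, or to the end of the block. At a primary visit, use the symbol provided for the block. At any other visit to $V$, use the reserve. Outside $V$, the transition laws are known. With unlimited reserves, this produces exactly the law of the chain.

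*The reserves suffice.* A visit to $s$ at time $t\ge2\ell$ uses the reserve only in two cases:

1. $t\bmod\ell<M$;
2. one of the $\ell$ symbols preceding this occurrence of $s$ lies in $A_0$.

Split the times into residue classes modulo $2\ell$, and condition at time $t$ on the past up to $t-2\ell$. In each of the $2M$ classes of case 1, the number of visits to $s$ is dominated by a binomial variable with mean at most $\kappa^M\lambda/\ell$. In each other class, the number of visits of case 2 is dominated by a binomial variable with mean at most $\kappa^{M+1}\lambda/\ln m$.

A binomial variable with mean $\mu$ is at least $y$ with probability at most $(e\mu/y)^y$. Take $y=\eta\lambda/(6M)$ in the first case and $y=\eta\lambda/(6\ell)$ in the second. Since $\lambda\ge c\ln m$, both probabilities are at most $m^{-2M}$ when $\ell$, and then $m$, are large. So with probability $1-o(1)$, uniformly in $\xi$, no state needs more than $2\ell+2\eta\lambda/3\le k$ reserve symbols.

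*The error in the independent experiment.* The labels are now decided in independent binary tests. The best probability of finding $\xi$ is $\prod_{s\in V}(1-\mathrm{err}_s)$, where $\mathrm{err}_s$ is the Bayes error for $\xi_s$. We bound it by exponential tilting, as in [13].

The data for $s$ consist of $k$ symbols plus a Poisson number of symbols with mean $\nu\le(1+2\eta)n\pi(s)$. Let $\Lambda$ be their log-likelihood ratio of $j$ against $i$. Then
$$\mu(t):=\ln E_i\,e^{t\Lambda}=-\nu\psi_{ij}(t)+k\ln(1-\psi_{ij}(t)).$$
Since $\kappa^{-2}\le p_j/p_i\le\kappa^2$, the function $\psi_{ij}$ attains its maximum $h$ at some $t\in(0,1)$. Moreover $1-h\ge\kappa^{-2}$ and $|\psi_{ij}''(t)|\le C\,d(p_i,p_j)^2\le 2Ch$. At this $t$,
$$\mu(t)\ge-(1+C\eta)n\pi(s)h,\qquad\mu'(t)=0,\qquad\mu''(t)\le Cn\pi(s)h,$$
with $C$ independent of $\eta$. Under the tilted law, with expectation $\tilde E$, the variable $\Lambda$ has mean $0$ and variance $\mu''(t)$. By Jensen's inequality,
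$$\mathrm{err}_s=\tfrac12e^{\mu(t)}\,\tilde E\min\{e^{-t\Lambda},e^{(1-t)\Lambda}\}\ge\tfrac12e^{\mu(t)}\,\tilde Ee^{-|\Lambda|}\ge\tfrac12e^{\mu(t)-\sqrt{\mu''(t)}}.$$
By (A7), for small $\eta$ and large $m$, this is at least $e^{-(1-\varepsilon/2)n^*\pi(s)h}$. By (A8), the product tends to $0$. □

### Appendix A.3. Proof of Theorem 3

Let $v_n=\frac{m-1}2\ln n$.

**Success.** We use (∗). If $M=1$ and $n\ge\lfloor(1+\varepsilon)\max\{n^*,n^\circ\}\rfloor$, then $v_n/(m+\ln\ln n)\to\infty$ uniformly in $n$, and $v_n\le(1+o(1))nJ/(1+\varepsilon)$.

If $M\ge2$ and $\ln n\ge C'm^{M-1}$, then $v_n\ge C'm^M/8+(m/8)\ln n$. This gives the lower inequality of Theorem 1(ii) when $C'$ is large. The upper one holds because $J\ge cm^{-\kappa}$.

**Failure.** By Theorem 2(ii), passing to subsequences, we may assume $n>(1-\varepsilon)n^*$. For $M\geq2$ we take $\varepsilon=1/2$. We show that, under the original chain, another partition has a larger BIC than $\mathcal L^*$ with probability tending to $1$.

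*The case $M=1$.* Now $n\le(1-\varepsilon)n^\circ$, so $nJ\le(1-\varepsilon/2)v_n$ for large $m$. Let $\mathcal I$ attain $J$, and let $\mathcal L$ be obtained by joining the parts in each group. Then
$$\ln\mathrm{ML}(\mathcal L^*)-\ln\mathrm{ML}(\mathcal L)\le\sum_in_iD(\hat p_i\|p_i)+\sum_{I\in\mathcal I}\sum_{i\in I}\langle N_i,\ln(p_i/p_I)\rangle .$$
As in (E2), $n_i/(nw_i)\to1$ in probability. By Proposition A1, the first sum is $O_P(m)=o_P(v_n)$.

The second sum is $\sum_{I}\sum_{i\in I}n_iD(p_i\|p_I)$ plus a martingale. The ratios $p_i/p_I$ lie in $[\kappa^{-2},\kappa^2]$, so this martingale has variance $O(nJ)$. Since $nJ\to\infty$, the second sum is $(1+o_P(1))(K-|\mathcal I|)nJ$. The loss of likelihood is therefore smaller than the saved penalty $(K-|\mathcal I|)v_n$, with probability tending to $1$.

*The case $M\ge2$.* Let $\lambda=n/m^M\to\infty$. Choose $A_1\subset A$ with $p=p_1(A_1)\in[1/3,2/3]$. For $s\in L_1$, let $W_s(k)$ be the number of symbols of $A_1$ among the first $k$ output symbols of $s$, minus $kp$. These are independent centered random walks, and $|L_1|\ge cm^M$.

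By (A6), $\mathrm{Var}\,N_n(s)\le C\lambda$. The inequalities of Chebyshev and Kolmogorov give, uniformly in $s$,
$$N_n(s)=(1+o_P(1))\,n\pi(s),\qquad W_s(N_n(s))-W_s(\lfloor n\pi(s)\rfloor)=o_P(\sqrt\lambda).$$
By the central limit theorem and independence, there is $c_1>0$ such that, with probability tending to $1$, at least a third of the $s\in L_1$ have $W_s(\lfloor n\pi(s)\rfloor)\ge2c_1\sqrt\lambda$, and at least a third have $W_s(\lfloor n\pi(s)\rfloor)\le-2c_1\sqrt\lambda$. By Markov's inequality, only a fraction $o_P(1)$ of the states have $N_n(s)<n\pi(s)/2$ or a difference larger than $c_1\sqrt\lambda$ in the last display.

Split $L_1$ into $B=\{s\in L_1:W_s(N_n(s))>0\}$ and $B'=L_1\setminus B$. Let $f$ and $f'$ be the observed frequencies of $A_1$ after $B$ and after $B'$. With probability tending to $1$,
$$N_n(B),\,N_n(B')\ge cn,\qquad f\ge p+c/\sqrt\lambda,\qquad f'\le p .$$
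By Pinsker's inequality, the split increases $\ln\mathrm{ML}$ by at least
$$\min\{N_n(B),N_n(B')\}(f-f')^2\ge c^3m^M.$$
This exceeds $v_n$ when $\ln n\le c^3m^{M-1}$. □

## Appendix B. Auxiliary Results

**Proposition A1.** *Let $\hat p^{(k)}$ be the empirical law of the first $k$ terms of an i.i.d. sequence with law $p$ on $m$ symbols. For $k_0\ge1$ and $y>0$,*
$$\mathrm{Prob}\Big(\sup_{k\ge k_0}D(\hat p^{(k)}\|p)\ge y\Big)\le2^{m-1}e^{-k_0y/2}.$$

**Proof.** Agrawal [14] proved that $E\exp\{tkD(\hat p^{(k)}\|p)\}\le(1-t)^{-(m-1)}$ for $0\le t<1$. The sequence $\hat p^{(k)}$ is a reverse martingale. By convexity, $\exp\{k_0D(\hat p^{(k)}\|p)/2\}$ is a reverse submartingale. Apply Doob's inequality and take $t=1/2$. This use of reverse martingales follows [15]. □

**Proposition A2.** *Let $s\in L_i$, $0<b<1$, and let $f>0$ satisfy $\langle p_i,f\rangle\le1-b$. For $y>0$,*
$$\mathrm{Prob}\Big(\exists n:\ \langle N_n(s,\cdot),\ln f\rangle+\frac{nb\,\pi(s)}{1+\rho}\ge y\Big)\le\frac{e^{-y}}{1-b}.$$

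**Proof.** Let $p_{\max}=\max_{r,a} P(a|r)$. Since $0\le Q(\cdot,s)\le p_{\max}$, there is $U$ with $U-QU=Q(\cdot,s)-\pi(s)$ and $0\le U\le\tau p_{\max}$. Then $G=\mathbf 1_s+U$ satisfies
$$G-QG=\mathbf 1_s-\pi(s),\qquad0\le G\le1+\rho,\qquad QG\le\rho .$$
Put $c=b/(1+\rho)$ and $\varphi=1-cG\in[1-b,1]$. For $r\ne s$ we have $Q\varphi(r)=\varphi(r)-c\pi(s)$.

Let $s_a$ be the state reached from $s$ by the symbol $a$. Using $(1-f)G\le G$,
$$\sum_ap_i(a)f(a)\varphi(s_a)\le Q\varphi(s)-b+c\,QG(s)\le\varphi(s)+c-c\pi(s)-b+c\rho=\varphi(s)-c\pi(s).$$
Also $\varphi-c\pi(s)\le e^{-c\pi(s)}\varphi$. Hence
$$\varphi(S_n)\exp\{\langle N_n(s,\cdot),\ln f\rangle+nc\pi(s)\}$$
is a nonnegative supermartingale with initial value at most $1$. Apply Ville's inequality. □

**Proposition A3.** *Fix $n$, $i\ne j$ and a nonempty $B\subseteq L_i$. Let $\Phi\ge0$ satisfy $E\,\Phi(Y,N,N',\theta)\le1$ for all $\theta\in[0,1]$ and all nonzero count vectors $N,N'$ carried by the supports of $p_i,p_j$, where the $Y(a)\sim\mathrm{Bin}(N(a),\theta)$ are independent. Then, for $y>0$,*
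$$\mathrm{Prob}\big(n_i,n_j>0,\ \Phi(N_n(B,\cdot),N_i,N_j,\theta(B))\ge y\big)\le(n+1)^4/y .$$

**Proof.** There are at most $(n+1)^3$ possible values $(k_1,k_2,k_3)$ of $(N_n(B),N_n(L_i\setminus B),n_j)$. Fix one. Without conditioning on its occurrence, consider the first $k_1,k_2,k_3$ output symbols of these three sets. Let $y_1,y_2,N'$ be their count vectors, and put $N=y_1+y_2$ and $\theta=k_1/(k_1+k_2)$.

Given $N$ and $N'$, the vector $y_1$ is multivariate hypergeometric. This is the law of $Y$ conditioned on $|Y|=k_1$. That event has probability at least $1/(n+1)$, because $k_1$ is a mode of $|Y|$. So $E\,\Phi(y_1,N,N',\theta)\le n+1$. Apply Markov's inequality and sum over the triples. □

**Proposition A4.** *For $u\ge1$ there are $\theta_u,C_u>0$ such that, for all $N\ge1$, $\theta\le\theta_u$ and $Y\sim\mathrm{Bin}(N,\theta)$,*
$$E\exp\{u(Y-N\theta)^2/N\}\le e^{C_u\theta}.$$

**Proof.** The function $\phi(y)=\ln(1-\theta+\theta e^y)-\theta y$ satisfies
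$$0\le\phi(y)\le\min\{|y|,\ \theta(e^{|y|}-1-|y|)\}.$$
For small $\theta_u$, it follows that $\phi(y)\le y^2/(16u)$ for all $y$.

Let $Z$ be standard normal and $W=N\phi(\sqrt{2u/N}\,Z)$. By the formula for the Gaussian moment generating function, the expectation to be bounded equals $Ee^W$. We have $W\le Z^2/8$. Expanding the exponential and using $N\ge1$, we also have $W\le\theta e^{\sqrt{2u}|Z|}$. Thus
$$Ee^W\le1+E(We^W)\le1+\theta\,Ee^{\sqrt{2u}|Z|+Z^2/8}.\qquad\square$$

**Proposition A5.** *If all $w_i\ge w$, then for every nonempty $I\subseteq\{1,\dots,K\}$, every law $q$ and every $\sigma\in(0,1)$,*
$$\sum_{i\in I}w_iH_\sigma(p_i,q)\ge\sigma w^{(1-\sigma)/\sigma}\sum_{i\in I}w_iD(p_i\|p_I).$$

**Proof.** The left side equals
$$\sum_a\sum_{i\in I}w_i\,\frac{\sigma p_i+(1-\sigma)q-p_i^\sigma q^{1-\sigma}}{1-\sigma}.$$
Over all nonnegative vectors $q$, this is minimized by $\bar q=(\sum_Iw_ip_i^\sigma/\sum_Iw_i)^{1/\sigma}$, which satisfies $p_i\le w^{-1/\sigma}\bar q$. At $\bar q$, the fraction is $\bar q\,f(p_i/\bar q)$, with $f(x)=(\sigma x+1-\sigma-x^\sigma)/(1-\sigma)$.

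Let $c=\sigma w^{(1-\sigma)/\sigma}$. We have $f(1)=f'(1)=0$ and $f''(x)\ge c/x$ on $(0,w^{-1/\sigma}]$. So $f(x)\ge c(x\ln x-x+1)$ on $[0,w^{-1/\sigma}]$. The left side is therefore at least
$$c\sum_a\sum_{i\in I}w_i\big(p_i\ln(p_i/\bar q)-p_i+\bar q\big).$$
As a function of $\bar q$, this is minimized at $p_I$. □

The last result is deterministic. It controls the effect of moving many states at once, with no lower bound on the counts of individual symbols.

**Proposition A6.** *Let $\mathcal L=\{L'_1,\dots,L'_K\}$ with $K\le1/w$. Put $B_{ij}=L_i\cap L'_j$, $N_{ij}=N_n(B_{ij},\cdot)$ and $n_{ij}=|N_{ij}|$. If $n_{ii}\ge wn/4$ for all $i$, then*
$$\ln\mathrm{ML}(\mathcal L)-\ln\mathrm{ML}(\mathcal L^*)\le\sum_{i\ne j}\Big\{\langle N_{ij},\hat g_{ij}\rangle+C_1\frac{n_{ij}^2}n\,d(\hat p_i,\hat p_j)^2+C_1\chi(B_{ij})\Big\},$$
*where $C_1$ depends only on $w$ and $\beta$.*

**Proof.** Put $W_{ij}=N_{ij}-n_{ij}\hat p_i$ and $\chi_{ij}=\chi(B_{ij})$. Since $\sum_jW_{ij}=0$,
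$$\chi_{ii}\le K\sum_{j\ne i}\chi_{ij}. \tag{A9}$$

*Removing states.* Bounding the relative entropy by the chi-square divergence,
$$F(N_{ii})-F(N_i)+\sum_{j\ne i}\langle N_{ij},\ln\hat p_i\rangle=n_{ii}D\Big(\frac{N_{ii}}{n_{ii}}\Big\|\hat p_i\Big)\le\frac{n_i}{n_{ii}}\chi_{ii}\le\frac4w\chi_{ii}. \tag{A10}$$

*Inserting states.* The function $F(y)$ is the maximum of $\langle y,\ln r\rangle$ over the laws $r$. So it is positively homogeneous and subadditive. For $i\neq j$, let $r_{ij}=(N_{jj}+KN_{ij})/(n_{jj}+Kn_{ij})$. Then
$$F\Big(\sum_iN_{ij}\Big)\le F(N_{jj}/K)+\sum_{i\ne j}F(N_{jj}/K+N_{ij})\le F(N_{jj})+\sum_{i\ne j}\langle N_{ij},\ln r_{ij}\rangle. \tag{A11}$$

Fix $i\ne j$. Let $\hat q=\max\{\hat p_j,\beta\hat p_i\}$, and let $\|y\|^2=\sum_{a:\hat q(a)>0}y(a)^2/\hat q(a)$. The vector
$$r_{ij}-\hat p_j=\frac{W_{jj}+KW_{ij}+Kn_{ij}(\hat p_i-\hat p_j)}{n_{jj}+Kn_{ij}}$$
is carried by the support of $\hat q$ and sums to zero. Since $\hat q\geq \hat p_j$, we have $\ln(r_{ij}/\hat q)\le(r_{ij}-\hat p_j)/\hat q$. Therefore
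$$\langle N_{ij},\ln(r_{ij}/\hat q)\rangle\le\sum_{\hat q>0}\frac{(N_{ij}-n_{ij}\hat q)(r_{ij}-\hat p_j)}{\hat q}\le\|W_{ij}+n_{ij}(\hat p_i-\hat q)\|\;\|r_{ij}-\hat p_j\| .$$
At each symbol, $\hat q$ lies between $\hat p_i$ and $\hat p_j$. Hence
$$\|\hat p_i-\hat q\|^2\le\|\hat p_i-\hat p_j\|^2\le\frac4\beta\,d(\hat p_i,\hat p_j)^2,\qquad\|W_{ij}\|^2\le\frac{n\chi_{ij}}\beta,\qquad\|W_{jj}\|^2\le n\chi_{jj}.$$
Using $n_{jj}\ge wn/4$ and $\ln(\hat q/\hat p_i)=\hat g_{ij}$, we obtain
$$\langle N_{ij},\ln r_{ij}\rangle-\langle N_{ij},\ln\hat p_i\rangle\le\langle N_{ij},\hat g_{ij}\rangle+C\Big(\frac{n_{ij}^2}n\,d(\hat p_i,\hat p_j)^2+\chi_{ij}+\chi_{jj}\Big).$$
Sum (A10) over $i$ and (A11) over $j$, insert this bound, and apply (A9). □

## References

1. Schwarz, G. Estimating the dimension of a model. *Ann. Stat.* **1978**, *6*, 461–464.
2. Csiszár, I.; Talata, Z. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inf. Theory* **2006**, *52*, 1007–1016.
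3. García, J.E.; González-López, V.A. Consistent estimation of Partition Markov Models. *Entropy* **2017**, *19*, 160.
4. Jääskinen, V.; Xiong, J.; Corander, J.; Koski, T. Sparse Markov chains for sequence data. *Scand. J. Stat.* **2014**, *41*, 639–655.
5. García, J.E.; González-López, V.A.; Gomez Sanchez, J.I. A metric based on the efficient determination criterion. *Entropy* **2024**, *26*, 526.
6. Majumder, T.; Lahiri, S.; Martin, D. Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485.
7. Zhang, A.; Wang, M. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory* **2020**, *66*, 3202–3231.
8. Sanders, J.; Proutière, A.; Yun, S.-Y. Clustering in block Markov chains. *Ann. Stat.* **2020**, *48*, 3488–3512.
9. Abbe, E.; Sandon, C. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In Proceedings of the 56th IEEE Symposium on Foundations of Computer Science, 2015; pp. 670–688.
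10. Dreveton, M.; Gözeten, A.; Grossglauser, M.; Thiran, P. Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. In Proceedings of the Conference on Learning Theory, 2024; arXiv:2402.15432.
11. Gao, C.; Zhang, A.Y. Iterative algorithm for discrete structure recovery. *Ann. Stat.* **2022**, *50*, 1066–1094.
12. Billingsley, P. Statistical methods in Markov chains. *Ann. Math. Stat.* **1961**, *32*, 12–40.
13. Shannon, C.E.; Gallager, R.G.; Berlekamp, E.R. Lower bounds to error probability for coding on discrete memoryless channels. I. *Inf. Control* **1967**, *10*, 65–103.
14. Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* **2020**, *66*, 6297–6302.
15. Manole, T.; Ramdas, A. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* **2023**, *69*, 4641–4658.
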